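\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=31mm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\regret}{\mathcal{R}}

\title{On the regret of a truthful bandit algorithm:\\
A short proof of the lower bound for WSU-UX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
WSU-UX is an incentive-compatible algorithm for learning from
reputation-seeking experts under bandit feedback. \citet{mortazavi2024}
proved that its worst-case regret over $T$ rounds is $\Omega(T^{2/3})$
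however it is tuned. Their proof treats two experts and follows the
algorithm through several phases by martingale concentration. We give a
short proof that uses only one-step expectations and Jensen's inequality.
The main observation is that the odds against the best expert satisfy a
linear drift inequality in every round. The same argument covers any number
$K\ge2$ of experts: one loss sequence forces regret at least
$\frac1{60}\min\{T,(K\ln K)^{1/3}T^{2/3}\}$ for every valid tuning and every
$T\ge4$. This matches the known upper bound in both $K$ and $T$.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner repeatedly follows one of $K$
forecasters and tries to do nearly as well as the best of them. Forecasters
who care about their reputation may misreport their beliefs.
\citet{roughgarden2017} studied learning algorithms that remove this
incentive, and \citet{freeman2020} did so for experts who want to be selected
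in the next round. For bandit feedback, \citet{freeman2020} proposed the
Weighted-Score Update with Uniform Exploration (WSU-UX) and bounded its regret
by $O((K\ln K)^{1/3}T^{2/3})$.

\citet{mortazavi2024} showed that no tuning of WSU-UX improves the exponent
$2/3$. The obstruction is specific to this algorithm: \citet{zimmert2024}
later gave incentive-compatible algorithms with regret $\tilde O(\sqrt{KT})$,
one of which is WSU-UX with biased losses.

The proof of \citet{mortazavi2024}, the only one we know of, separates three
regimes of the hyperparameters. In the hard regime, the best expert starts
out badly, so that its weight collapses and its loss estimates become noisy.
Most of the work goes into showing that this weight later recovers. That step
uses four time intervals, two applications of a multiplicative Azuma
inequality, a count of the pulls needed for each doubling of the weight, and
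Chebyshev's inequality.

\paragraph{Main question}
Can the lower bound be proved without controlling the trajectory of the
algorithm with high probability?

\paragraph{Contribution}
It can. If $p_t$ is the weight of the best expert, the expected odds
$(1-p_t)/p_t$ are multiplied by at most $1+2\eta$ in a round that is bad for
this expert, and by at most $1-4\eta/5$ in a round that is good for it, where
$\eta$ is the learning rate. Multiplying these factors replaces the whole
recovery analysis. Two smaller changes remove most of what remains. We compute
the cost of exploration exactly, which requires no information about the
trajectory. We also bound the variance over all the bad rounds at once, so
that one loss sequence serves for all hyperparameters. The resulting proof is
no longer for general $K$ than for $K=2$, and it gives the tight dependence on
$K$.

We take three ideas from \citet{mortazavi2024}: the two-phase loss sequence,
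the second-order lower bound obtained by reversing Lemma~4.3 of
\citet{freeman2020}, and the use of the decay of $\E[p_t]$ with Jensen's
inequality to bound the variance. The reciprocal of the best arm's
probability is a known Lyapunov function in stochastic bandits. It is used by
\citet[Proposition~1]{denisov2020} for a policy gradient algorithm; see also
\citet{baudry2025}. Our proof does not rely on any result of these papers.

\section{Model and preliminaries}

\subsection{Problem setting}

There are $K\ge2$ experts, also called arms, and $T$ rounds. In round $t$,
expert $i$ has a belief $b_{t,i}\in[0,1]$ about an outcome $y_t\in\{0,1\}$,
and reports are scored by squared loss. As in \citet{mortazavi2024}, experts
facing an incentive-compatible algorithm report their beliefs, so expert $i$
has loss $\ell_{t,i}=(b_{t,i}-y_t)^2$. Every sequence
$\ell_1,\dots,\ell_T\in[0,1]^K$ arises in this way: take $y_t=1$ and
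$b_{t,i}=1-\sqrt{\ell_{t,i}}$. We therefore work directly with a loss sequence
fixed in advance. The learner draws an arm $I_t$ and observes only
$\ell_{t,I_t}$. Its expected (belief) regret is
\[
  \E[\regret_T]=\E\Bigl[\sum_{t=1}^T\ell_{t,I_t}\Bigr]
  -\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i}.
\]
We write $\E_t$ for expectation conditional on $I_1,\dots,I_{t-1}$. All random
variables below take finitely many values.

\subsection{The algorithm and existing bandit results}

WSU-UX has a learning rate $\eta$ and an exploration rate $\gamma$. It starts
from $\pi_{1,i}=1/K$. In round $t$ it draws $I_t=i$ with probability
$\tilde\pi_{t,i}=(1-\gamma)\pi_{t,i}+\gamma/K$ and sets
\[
  \hat\ell_{t,i}=\frac{\ell_{t,i}\,\ind[I_t=i]}{\tilde\pi_{t,i}},
  \qquad
  \pi_{t+1,i}=\pi_{t,i}\Bigl(1-\eta\Bigl(\hat\ell_{t,i}
     -\sum_{j}\pi_{t,j}\hat\ell_{t,j}\Bigr)\Bigr).
\]
The pair $(\eta,\gamma)$ is \emph{valid} if $\eta,\gamma\in(0,1/2)$ and
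$\eta K/\gamma\le1/2$. It may depend on $K$ and $T$. Validity gives
$\eta\le1/8$ and $0\le\eta\hat\ell_{t,i}\le1/2$. Since the update preserves the
sum of the weights, every $\pi_t$ is a probability vector with positive
entries.

For $T>2K\ln K$, the tuning in Theorem~4.1 of \citet{freeman2020} is valid and
guarantees $\E[\regret_T]\le2(4T)^{2/3}(K\ln K)^{1/3}$. The main theorem of
\citet{mortazavi2024}, proved with $K=2$, states that for large $T$ every
valid pair has a loss sequence on which $\E[\regret_T]=\Omega(T^{2/3})$.

\section{The regret lower bound}

\subsection{Statement and loss sequence}

\begin{theorem}\label{thm:main}
For every $K\ge2$ and $T\ge4$ there is a sequence of losses in $\{0,1\}^K$ on
which WSU-UX, run with any valid $(\eta,\gamma)$, satisfies
\[
  \E[\regret_T]\ \ge\ \frac1{60}\min\bigl\{T,\ (K\ln K)^{1/3}T^{2/3}\bigr\}
  \ \ge\ \frac{T^{2/3}}{60}.
\]
\end{theorem}

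\begin{definition}\label{def:losses}
Fix an integer $n$ with $1\le n\le T/4$, and let
\[
  \ell_t=\begin{cases}
    (1,0,\dots,0) & \text{for } 1\le t\le n \quad\text{(Phase 1)},\\
    (0,1,\dots,1) & \text{for } n<t\le T \quad\text{(Phase 2)}.
  \end{cases}
\]
\end{definition}

Arm 1 is the best arm in this sequence. We bound the regret against it by
three terms, which account for learning, variance and exploration.

\begin{theorem}\label{thm:three}
On the sequence of Definition~\ref{def:losses}, for every valid
$(\eta,\gamma)$,
\[
  \E[\regret_T]\ \ge\ \frac16\min\Bigl\{\frac{T}{10},\frac{\ln K}{\eta}\Bigr\}
  +\frac{\eta Kn^2}{16\,(2/\eta+\gamma n)}+\frac{\gamma T}{4}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:three}]
Take $n=\lfloor T/4\rfloor\ge T/8$ and write $R=\E[\regret_T]$. If the minimum
in Theorem~\ref{thm:three} equals $T/10$, then $R\ge T/60$. Otherwise
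$R\ge\frac{\ln K}{6\eta}+\gamma n$. This gives $\eta\ge\frac{\ln K}{6R}$ and,
as $3\ln K>2$, also $2/\eta+\gamma n\le18R$. The middle term now yields
\[
  R\ \ge\ \frac{\ln K}{6R}\cdot\frac{Kn^2}{16\cdot18R}
  \ =\ \frac{n^2K\ln K}{12^3R^2},
\]
so $R\ge(n^2K\ln K)^{1/3}/12\ge(K\ln K)^{1/3}T^{2/3}/48$. The last inequality
of the theorem holds because $K\ln K>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

Only the weight of arm 1 needs to be tracked. Put
\[
  p_t=\pi_{t,1},\qquad q_t=1-p_t,\qquad \tilde p_t=\tilde\pi_{t,1},\qquad
  Z_t=\sum_j\pi_{t,j}\hat\ell_{t,j}-\hat\ell_{t,1}.
\]
Then $p_1=1/K$ and $p_{t+1}=p_t(1+\eta Z_t)$. Substituting the losses gives
\begin{align}
  \text{Phase 1:}\quad
  Z_t&=-\frac{q_t}{\tilde p_t}\,\ind[I_t=1],
  & \E_t[Z_t]&=-q_t,
  & -\tfrac12&\le\eta Z_t\le0, \label{eq:one}\\
  \text{Phase 2:}\quad
  Z_t&=\frac{\pi_{t,I_t}}{\tilde\pi_{t,I_t}}\,\ind[I_t\ne1],
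  & \E_t[Z_t]&=q_t,
  & 0&\le\eta Z_t\le\tfrac14. \label{eq:two}
\end{align}
The range in \eqref{eq:one} follows from
$\eta/\tilde p_t\le\eta K/\gamma\le1/2$. The range in \eqref{eq:two} follows
from $\pi_{t,i}/\tilde\pi_{t,i}\le1/(1-\gamma)\le2$ and $\eta\le1/8$.

\begin{lemma}[Second-order bound]\label{lem:second}
\[
  \E[\regret_T]\ \ge\ (1-\gamma)\Bigl(\frac{\E[\ln(Kp_{T+1})]}{\eta}
  +\frac\eta2\sum_{t=1}^n\E[Z_t^2]\Bigr)+\frac{\gamma T}{4}.
\]
\end{lemma}

\begin{proof}
The conditional regret $\E_t[\ell_{t,I_t}]-\ell_{t,1}$ equals $-(1-\tilde p_t)$
in Phase 1 and $1-\tilde p_t$ in Phase 2. Since
$1-\tilde p_t=(1-\gamma)q_t+\gamma(1-1/K)$, equations \eqref{eq:one} and
\eqref{eq:two} give the identity
\[
  \E[\regret_T]=(1-\gamma)\sum_{t=1}^T\E[Z_t]
  +\gamma\Bigl(1-\frac1K\Bigr)(T-2n).
\]
Its last term is at least $\gamma T/4$. Next, use $\ln(1+x)\le x-x^2/2$ for
$-1<x\le0$ in Phase 1, and $\ln(1+x)\le x$ in Phase 2, to get
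\[
  \ln(Kp_{T+1})=\sum_{t=1}^T\ln(1+\eta Z_t)
  \ \le\ \eta\sum_{t=1}^TZ_t-\frac{\eta^2}{2}\sum_{t=1}^nZ_t^2 .
\]
Take expectations, solve for $\sum_t\E[Z_t]$, and substitute into the identity.
\end{proof}

The two expectations in the lemma are bounded by the following claims.

\begin{claim}[The best arm recovers]\label{claim:recover}
$\displaystyle\E[\ln(Kp_{T+1})]\ge
\frac13\min\Bigl\{\frac{\eta T}{10},\ \ln K\Bigr\}$.
\end{claim}

\begin{claim}[The estimates are noisy in Phase 1]\label{claim:noise}
$\displaystyle\sum_{t=1}^n\E[Z_t^2]\ge\frac{Kn^2}{4\,(2/\eta+\gamma n)}$.
\end{claim}

Both lower bounds are positive and $1-\gamma\ge1/2$. Inserting them into
Lemma~\ref{lem:second} proves Theorem~\ref{thm:three}.\qed

\section{Proving the claims}

\begin{proof}[Proof of Claim~\ref{claim:recover}]
Let $X_t=q_t/p_t=1/p_t-1$ be the odds against arm 1. Then $X_1=K-1$ and
\[
  X_{t+1}-X_t=\frac{-\eta Z_t}{p_t}\cdot\frac{1}{1+\eta Z_t}.
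\]
In Phase 1, the first factor is nonnegative with conditional mean $\eta X_t$,
and the second is at most $2$, by \eqref{eq:one}. In Phase 2, the first factor
is nonpositive with conditional mean $-\eta X_t$, and the second is at least
$4/5$, by \eqref{eq:two}. Hence
\[
  \E_t[X_{t+1}]\le
  \begin{cases}
    (1+2\eta)X_t & \text{in Phase 1},\\
    (1-\tfrac45\eta)X_t & \text{in Phase 2}.
  \end{cases}
\]
Iterating, and using $n\le T/4$,
\[
  \E[X_{T+1}]\le(K-1)\exp\bigl(2\eta n-\tfrac45\eta(T-n)\bigr)
  \le(K-1)e^{-\eta T/10}.
\]
Since $\ln p_{T+1}=-\ln(1+X_{T+1})$, Jensen's inequality gives
\[
  \E[\ln(Kp_{T+1})]\ge f(\eta T/10),\qquad\text{where }
  f(x)=\ln K-\ln\bigl(1+(K-1)e^{-x}\bigr).
\]
Now $f(0)=0$ and $f'(x)=u/(1+u)>0$, where $u=(K-1)e^{-x}$. For $x\le\ln K$ we
have $u\ge1/2$, and so $f'(x)\ge1/3$. Thus $f(x)\ge\frac13\min\{x,\ln K\}$ for
all $x\ge0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:noise}]
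The weight $p_t$ does not increase in Phase 1, so $q_t\ge1/2$ there. By
\eqref{eq:one}, for $t\le n$,
\begin{equation}\label{eq:moments}
  \E_t[Z_t^2]=\frac{q_t^2}{\tilde p_t}\ge\frac1{4\tilde p_t},
  \qquad
  \E_t[p_{t+1}]=(1-\eta q_t)p_t\le\Bigl(1-\frac\eta2\Bigr)p_t .
\end{equation}
The second bound gives $\E[p_t]\le(1-\eta/2)^{t-1}/K$. Summing this geometric
series and using $\tilde p_t\le p_t+\gamma/K$, we get
$\sum_{t\le n}\E[\tilde p_t]\le(2/\eta+\gamma n)/K$. Finally, apply Jensen's
inequality for $x\mapsto1/x$, averaging over both the round and the
algorithm's draws:
\[
  \sum_{t=1}^n\E[Z_t^2]\ \ge\ \frac14\sum_{t=1}^n\E\Bigl[\frac1{\tilde p_t}\Bigr]
  \ \ge\ \frac{n^2}{4\sum_{t\le n}\E[\tilde p_t]}
  \ \ge\ \frac{Kn^2}{4\,(2/\eta+\gamma n)}. \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We close with two
consequences that the proof does not need.

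\begin{remark}[The original three-term bound]
\citet{mortazavi2024} take $K=2$ and $n=\lfloor T/100\rfloor$. In their hard
regime, where $\eta\ge T^{-2/3}$, they prove the intermediate bound
$\Omega(1/\eta+\eta KT/\gamma+\gamma T)$. This also follows from the estimates
above. Here $\eta n=\Omega(T^{1/3})$ and $\gamma\ge\eta\ge T^{-2/3}$. So once
$T$ exceeds an absolute constant, \eqref{eq:moments} gives
$\E[p_t]\le e^{-\eta(n-1)/4}/K\le\gamma/K$ for $n/2<t\le n$. In these rounds
$\E[Z_t^2]\ge1/(4\E[\tilde p_t])\ge K/(8\gamma)$. Also $\eta T/10\ge\ln2$ for
large $T$, so Lemma~\ref{lem:second} and Claim~\ref{claim:recover} give
\[
  \E[\regret_T]\ge\frac{\ln2}{6\eta}+\frac{\eta Kn}{64\gamma}+\frac{\gamma T}4 .
\]
\end{remark}

\begin{remark}[Larger learning rates]
\citet[Appendix~A]{mortazavi2024} leave open whether their analysis extends
past $\eta K/\gamma=1/2$. Theorem~\ref{thm:main} holds, with $120$ in place of
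$60$ and losses in $\{0,1/2\}^K$, whenever $\eta,\gamma\in(0,1/2)$ and
$\eta K/\gamma\le1$. Indeed, WSU-UX with $(\eta,\gamma)$ on the losses
$\ell_t/2$ makes the same draws and updates as WSU-UX with the valid pair
$(\eta/2,\gamma)$ on the losses $\ell_t$, and incurs half its regret.
\end{remark}

\end{document}
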